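# Lower Bounds for Distributed Gradient Optimization With Locally Computed Stepsizes and Unknown Gradient Scale

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper asks how well first-order and second-order agents can adapt their stepsizes to an unknown scale of their objective functions. The agents run a consensus-plus-gradient algorithm over balanced, jointly strongly connected graphs. The objectives are convex with bounded Lipschitz gradients, and their sum grows linearly. We consider deterministic *local* stepsize rules, which include gating, clipping, normalization, scalar AdaGrad and the state-driven rule of Mo, Li and Huang. With at least three agents in dimension at least two, every local rule with rate $k^{-1/2}$ at scale one needs $\Omega(\epsilon^{-2}G^{2-3\eta})$ steps to settle at a small relative error $\epsilon$ on all scales in $[1,G]$, where $\eta=O(1/\ln(1/\epsilon))$. Exact convergence alone forces polynomial dependence along a sequence of scales. The rule of Mo, Li and Huang needs $\Theta(G^4+G^2/\epsilon^2)$ steps, and a wider gate needs $O(G^2/\epsilon^2)$. The dependence on $G$ can be made polylogarithmic if there are only two agents or if exact convergence is given up.

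**INDEX TERMS** Distributed optimization, heterogeneous multi-agent systems, nonuniform stepsizes, lower bounds.

## I. INTRODUCTION

In the distributed gradient method, each agent averages its state with those of its neighbors and then descends along its own gradient [2]. The classical analysis uses a common stepsize sequence. In [3], [4], each agent instead computes its stepsize from a clock driven by its own state. The discrete-time algorithm of [4] adds a gate that discards large gradients. Mo, Li and Huang [1] proved that this design also works for mixed first-order and second-order agents. These algorithms use no bound on the gradients and transmit no auxiliary variables. No convergence time is given in [1], and improving the rate is proposed as future work in [4, Remark 3].

Multiplying every objective by $G$ does not change the solution, and a centralized normalized gradient method [5] is unaffected by it. The gate of [1], however, can stay closed for about $G^4$ steps. One might hope to repair this with clipping, normalization or an AdaGrad stepsize [6]. Several particular rules of this kind are known to fail when each agent applies them separately [7]–[9]. Existing remedies coordinate the stepsizes through extra messages [7], [8], [10], or add tracking variables [11], [12].

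Lower bounds are known for distributed gradient descent with prescribed stepsizes [13] and for adaptivity in centralized stochastic optimization [14]. To our knowledge, none limits the adaptivity of locally computed stepsizes as a class. The contributions of this paper are the following.

(1) The counterexamples in [7]–[9] concern specific rules. The closest to our work is the three-agent example in [8, Theorem 1]. Theorem 1 below covers every local rule in the sense of Definition 1, including those that do converge. For at least three agents in dimension at least two, it trades the convergence rate against the dependence on $G$.

(2) While [1], [4] establish convergence only, Theorem 2 determines the worst-case settling time of the rule in [1] up to constants, on the class of Assumption 2 and for small $\epsilon$. Changing one exponent in the gate nearly attains the lower bound.

(3) The methods in [7], [8], [10] communicate stepsize information. In dimension at least three, Theorem 3 shows that $\log_2\ln G+O(1)$ bits about the scale are necessary and sufficient for a $k^{-1/2}$ rate whose asymptotic constant does not depend on $G$.

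(4) Two constructions show that Theorem 1 fails for two agents and fails for inexact rules.

The lower bound rests on two facts. To hold the team near the optimum, an agent with a small gradient must accumulate about the same total stepsize as an agent with a large gradient. An agent with a linear objective cannot tell from its gradient which of these roles it has. Chaining instances therefore carries the stepsizes used at scale one up to scale $G$, where they are too large for agreement.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $x^l$ is the $l$th coordinate of $x\in\mathbf R^q$, and $t_+=\max\{t,0\}$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the network, the sample time and the rule.

## II. PRELIMINARIES

Fix a sequence of directed graphs on $N$ nodes, with weights $a_{ij}(k)\ge0$ and Laplacians $L(k)$. Let $T\in(0,1)$ be the sample time, and put $W(k)=I-TL(k)$.

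*Assumption 1:* Each graph is balanced. The diagonal entries and the nonzero entries of $W(k)$ are at least some $\sigma>0$. For some $B$, the union of any $B$ consecutive graphs is strongly connected.

The network hypotheses of [1, Theorem 1] imply Assumption 1, which is in force throughout. Each $W(k)$ is then doubly stochastic, and by [15] there is $\rho_0\in(0,1)$ such that

$$\big|[W(k)\cdots W(l)]_{ij}-1/N\big|\le C\rho_0^{k-l},\qquad k\ge l. \tag{1}$$

## III. MAIN RESULTS

### A. Model and stepsize rules

Consider $m$ second-order and $n$ first-order agents in $\mathbf R^q$, with $N=m+n$. A second-order agent obeys

$$x_i(k+1)=x_i(k)+Tv_i(k),\qquad v_i(k+1)=v_i(k)+Tu_i(k).$$

A first-order agent obeys $x_i(k+1)=x_i(k)+Tu_i(k)$, and we set $v_i=0$ for it. The team objective is $f=\sum_if_i$. An *instance* consists of a *scale* $G\ge1$ together with objectives and initial states satisfying the next assumption.

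*Assumption 2:* Each $f_i$ is convex and differentiable, $\|\nabla f_i\|\le G$, and $\nabla f_i$ is $G$-Lipschitz. The initial states satisfy $\|x_i(0)\|,\|v_i(0)\|\le1$. The function $f$ attains its minimum, and

$$F(x):=\frac{f(x)-\min f}{G}\ge\frac{\|x\|-6}{20}.$$

The instances of scale $G$ are exactly those of scale one with all objectives multiplied by $G$.

Following [1], put $y_i=x_i+v_i$, $w_i=\sum_jW_{ij}y_j$ and $g_i=\nabla f_i(w_i)$. Use the inputs

$$u_i=-v_i+\sum_ja_{ij}(y_j-y_i)-\alpha_ig_i/T.$$

With $z=\frac1N\sum_iy_i$, both types of agent satisfy

$$y_i(k+1)=w_i(k)-\alpha_i(k)g_i(k),\qquad z(k+1)=z(k)-\frac1N\sum_i\alpha_i(k)g_i(k). \tag{2}$$

A *rule* is any deterministic way of choosing the scalars $\alpha_i(k)\ge0$. The *gated rule* with exponents $\frac12\le\gamma<1$ and $0<\beta\le\gamma$ is

$$\alpha_i(k)=\begin{cases}Tp_i(k)^{-\gamma},&\|g_i(k)\|<p_i(k)^\beta,\\0,&\text{otherwise},\end{cases}\qquad p_i(k+1)=p_i(k)+T\arctan\big(\exp\|y_i(k)\|\big), \tag{3}$$

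with fixed $p_i(0)>0$. The algorithm of [1] is the case $(\gamma,\beta)=(\frac12,\frac14)$.

Write $F_k=F(z(k))$, and define the disagreement and the relative error by

$$D(k)=\max_i\|y_i(k)-z(k)\|+\max_i\|v_i(k)\|,\qquad e(k)=F_k+D(k).$$

Let $E(k,G)$ be the supremum of $e(k)$ over all instances with scale in $[1,G]$. The *settling time* $\tau(\epsilon,G)$ is the least integer $K\ge1$ such that $E(k,G)\le\epsilon$ for all $k\ge K$, or $\infty$ if there is none.

A rule is *exact* if $e(k)\to0$ on every instance of scale one. It has *order* $b>0$ if $E(k,1)\le C(k+1)^{-b}$ for all $k$. For real $s,t\ge0$, put $A_i[s,t]=\sum_{s\le k\le t}\alpha_i(k)$.

*Definition 1:* A rule is *$\kappa$-local*, where $\kappa\ge1$, if the following holds. Whenever two instances, of any scales, start at rest at the origin and give agent $i$ the same linear objective, its stepsizes in the two runs satisfy

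$$A_i[s,t]\le\kappa A_i'[s/\kappa,\kappa t]\qquad\text{for all }s,t\ge0. \tag{4}$$

*Remark 1:* A rule that depends only on $i$, $k$ and $g_i(0),\dots,g_i(k)$ is 1-local. This covers clipping, normalization and scalar AdaGrad with arbitrary time-varying parameters. Backtracking on $f_i$ is also 1-local, since its outcome on a linear function does not depend on the position.

Rule (3) is 4-local. Its clock increments lie in $[T\pi/4,T\pi/2]$, so any two runs satisfy $p_i(k)\le p_i'(2k)\le4p_i(k)$. For a common constant gradient this gives $\alpha_i(k)\le4\alpha_i'(2k)$, and (4) follows.

### B. The lower bound

Let $\chi$ be the Huber function, a standard ingredient of hard instances [13]:

$$\chi(t)=t^2/2\ \text{ for }|t|\le1,\qquad \chi(t)=|t|-\tfrac12\ \text{ otherwise}.$$

Make each coordinate in $\{1,2,q\}$ a block of its own, and put any remaining coordinates in one more block. Summing over these at most four blocks $Q$, define

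$$\Psi(x)=\mu\chi(x^1)+\mu\chi(x^2)+\delta\chi(x^q-1)+\frac12\sum_Q\chi\big((\|x_Q\|-1)_+\big).$$

A *test instance* has parameters $\mu,\delta\in[0,\frac14]$ and $\Gamma_1,\Gamma_2\ge0$, with $\Gamma=\max\{\Gamma_1,\Gamma_2\}\ge1$. It starts at rest at the origin and has

$$f_1=\frac{\Gamma_1x^1}{10},\qquad f_2=\frac{\Gamma_2x^2}{10},\qquad f_3=\frac{\Gamma\Psi}{10}-f_1-f_2,\qquad f_i=0\ \ (i>3). \tag{5}$$

When $q=2$, we require that either $\delta=0$ or $\Gamma_2=\mu=0$.

In all cases $\min\Psi=0$ and $\Psi(x)\ge(\|x\|-6)/2$. The gradients of the $f_i$ and their Lipschitz constants are bounded by $\Gamma/3$. Thus (5) is an instance of scale $\Gamma$, with $F=\Psi/10$.

*Lemma 1:* On a test instance, any nonnegative stepsizes have the following properties.

(i) If $l\in\{1,2\}$ and $\Gamma_l=\Gamma$, then
$$\max\{\alpha_l(k),\alpha_3(k)/4\}\le20\,[e(k)+e(k+1)]/\Gamma.$$

(ii) If $\mu>0$ and $e(k)\le\mu/100$ for all $k\ge s$, then for $l=1,2$ and all $t$,
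$$\Gamma_l\,\big|A_l[s,t]-A_3[s,t]\big|\le\mu\Gamma A_3[s,t]+10N.$$

(iii) If $\delta>0$ and $e(t)\le\delta/100$, then $A_3[0,t-1]\ge5/(\delta\Gamma)$. If also $\Gamma_1=\Gamma=1$, then $A_1[0,t-1]\ge1/\delta-70N$.

*Proof:* (i) Let $l'=3-l$. By (2),

$$\alpha_i(k)g_i(k)-\alpha_{l'}(k)g_{l'}(k)=(w_i-w_{l'})(k)-(y_i-y_{l'})(k+1).$$

The right side has norm at most $2e(k)+2e(k+1)$. Take coordinate $l$ with $i=l$ and with $i=3$. The claim follows because $g_{l'}^l=0$, $g_l^l=\Gamma/10$ and $g_3^l\le-\Gamma/40$ at every point.

(ii) For $k\ge s$ we have $\chi(z^l(k))\le1/10$. Hence $|z^l(k)|<\frac12$ and $|w_3^l(k)|<1$, so that

$$|g_3^l(k)+\Gamma_l/10|\le\mu\Gamma/10.$$

Only agents $l$ and $3$ have a nonzero $l$th gradient coordinate. Sum that coordinate of the second equation in (2) over $[s,t]$. Since $z^l$ changes by less than one, the claim follows.

(iii) We have $\chi(z^q(t)-1)\le1/10$, so $z^q(t)>\frac12$. Only agent 3 has a nonzero $q$th gradient coordinate. While $\max_i|y_i^q(k)|\le\frac12$, this maximum increases in one step by at most $\alpha_3(k)\delta\Gamma/10$. It starts at zero, which gives the first claim.

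If $\Gamma_1=\Gamma=1$, then $g_3^1\le-1/40$ everywhere, and so

$$40Nz^1(t)\ge A_3[0,t-1]-4A_1[0,t-1].$$

Assumption 2 gives $\|z(t)\|\le7$, which proves the second claim. ∎

*Theorem 1:* Let $N\ge3$ and $q\ge2$, and let the rule be $\kappa$-local. For $0<\epsilon\le1/(800\kappa^2)$, put

$$\lambda=\frac1{100\epsilon},\qquad\eta=\frac{\ln(4\kappa^2)}{\ln\lambda}.$$

(a) If the rule is exact, then $\displaystyle\limsup_{G\to\infty}\frac{\ln\tau(\epsilon,G)}{\ln G}\ge1-\eta$.

(b) If it has order $b\in(0,\frac12]$, then this upper limit is at least $\frac1{1-b}-3\eta$.

(c) If it has order $\frac12$, then there is $c>0$, independent of $\epsilon$ and $G$, such that

$$\tau(\epsilon,G)\ge c\,\epsilon^{-2}G^{2-3\eta}\qquad\text{for all }G\ge1.$$

In particular, $\tau(\epsilon,G)\ge cG^2/\epsilon^2$ when also $\epsilon\le1/G$.

*Proof:* Note that $\lambda\ge8\kappa^2$ and $\eta<1$.

First, we show that the stepsizes at scale one must be large. Let run 0 be the test instance with $\Gamma_1=1$ and $\Gamma_2=\mu=\delta=0$. Write $S_0$ for $A_1$ in this run. Compare it with the test instance that differs only by having $\delta>0$. If the latter has $e(t)\le\delta/100$, then Lemma 1(iii) and (4) give

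$$\kappa S_0[0,\kappa t]\ge1/\delta-70N.$$

Letting $\delta\to0$, or taking $\delta=C(t+1)^{-b}$ for large $t$, we obtain

$$S_0[0,t]\to\infty\ \text{ for an exact rule},\qquad S_0[0,t]\ge ct^b-C\ \text{ for a rule of order }b. \tag{6}$$

Next, we link successive scales. Let $1=G_0\le G_1\le\cdots$ with $G_j\le\lambda G_{j-1}$, and put $\tau_j=\tau(\epsilon,G_j)$. For $j\ge1$, take $(l,l')=(2,1)$ if $j$ is odd and $(l,l')=(1,2)$ if $j$ is even. Let run $j$ be the test instance with

$$\Gamma_l=G_j,\qquad\Gamma_{l'}=G_{j-1},\qquad\mu=1/\lambda,\qquad\delta=0.$$

Write $S_j$ for $A_l$ in this run. From time $\tau_j$ on, its error is at most $\epsilon=\mu/100$. Lemma 1(i) gives

$$S_j[s,t]\le40\epsilon t/G_j,\qquad s\ge\tau_j. \tag{7}$$

On the same windows, Lemma 1(ii) gives

$$A_{l'}\le2A_3+10N/G_{j-1},\qquad A_3\le2A_l+20N/G_j.$$

Agent $l'$ has the same linear objective in runs $j-1$ and $j$, and its stepsize sum in run $j-1$ is $S_{j-1}$. Hence (4) yields

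$$S_{j-1}[s,t]\le4\kappa S_j[s/\kappa,\kappa t]+50N\kappa/G_{j-1},\qquad s\ge\kappa\tau_j. \tag{8}$$

Given $G\ge1$, take $G_j=\min\{\lambda^j,G\}$ and $J=1+\lfloor\log_\lambda G\rfloor$. Apply (8) for $j=1,\dots,J$, and then apply (7). We have $(4\kappa^2)^J\le4\kappa^2G^\eta$, $\kappa^J\le\kappa G^\eta$ and $4\kappa/\lambda\le\frac12$. Therefore

$$S_0[s,t]\le160\kappa^2\epsilon tG^{\eta-1}+100N\kappa\qquad\text{whenever }s\ge\kappa G^\eta\tau(\epsilon,G). \tag{9}$$

For (c), Lemma 1(i) gives $S_0[0,s]\le C\sqrt s$ for $s\ge1$. By (6), there is a constant $\Lambda$, independent of $\epsilon$ and $G$, such that

$$S_0[s,\Lambda s]\ge\sqrt s+100N\kappa\qquad\text{for all }s\ge1.$$

We may assume $\tau(\epsilon,G)<\infty$. Use (9) with $s=\kappa G^\eta\tau(\epsilon,G)$ and $t=\Lambda s$. This gives $\sqrt s\ge cG^{1-\eta}/\epsilon$, which is the stated bound. If $\epsilon\le1/G$, then $G\le100\lambda\le\lambda^4$, so $G^\eta\le(4\kappa^2)^4$.

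For (b), there are $c'>0$ and arbitrarily large $s$ with $S_0[s,2s]\ge2c's^b$. Otherwise, summing over dyadic windows would contradict (6). For such $s$, define $G$ by

$$320\kappa^2\epsilon sG^{\eta-1}=c's^b.$$

For large $s$, the inequality in (9) fails with $t=2s$. Hence $\tau(\epsilon,G)>s/(\kappa G^\eta)$. The upper limit is therefore at least $\frac{1-\eta}{1-b}-\eta\ge\frac1{1-b}-3\eta$.

Finally, we prove (a). The sum $S_0$ may now diverge too slowly for (9) to help, so we shorten the window at each link. Take $G_j=\lambda^j$, and let constants depend on $\epsilon$. If (a) fails, then $\tau_j\le C\lambda^{\theta j}$ for some $0\le\theta<1-\eta$.

Fix $t$ and put $U_j=S_j[\kappa\tau_{j+1},\kappa^jt]$. Apply (8) to $U_{j-1}$, split the resulting window at $\kappa\tau_{j+1}$, and bound its first part by (7). This gives

$$U_{j-1}\le4\kappa U_j+C\lambda^{(\theta-1)j}.$$

By (7), $(4\kappa)^jU_j\le40\epsilon t\,2^{-j}\to0$. Since $4\kappa\le\lambda^\eta$, iteration gives

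$$U_0\le C\sum_{j\ge1}\lambda^{(\eta+\theta-1)j}<\infty.$$

This bound does not depend on $t$, which contradicts (6). ∎

*Remark 2:* In [1], each $f_i$ has a nonempty bounded set of minimizers. Adding $\frac{2\Gamma}3\chi((\|x\|-M)_+)$ to every function in (5), with $M\ge1$, enforces this and preserves Assumption 2. Suppose the rule accesses the objectives through finitely many value and gradient evaluations per step. Then any given finite part of the run is unchanged for large $M$. For such rules, the lower bounds of this paper remain true when $E$ is restricted to instances with this property, with exactness read as $E(k,1)\to0$.

### C. Upper bounds for the gated rule

In the next four lemmas, constants depend only on the network, on $T$, and on $\gamma$ and $C_0$ where these appear.

*Lemma 2:* There is $\rho\in(0,1)$ such that, if $\alpha_i(k)\|g_i(k)\|\le h_k$ for all $i$ and $k$, then

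$$D(k)\le C\Big(\rho^k+\sum_{l<k}\rho^{k-l}h_l\Big).$$

In particular, $D(k)\le C(1+h_0)h_k/h_0$ if $h_k=h_0(k+1)^{-\gamma}$, or if $h_k=h_0\theta^k$ with $\sqrt\rho\le\theta\le1$.

*Proof:* Unrolling (2) and using (1) bounds $\|y_i-z\|$ in this form, with ratio $\rho_0$. A second-order agent satisfies

$$v_i(k+1)=(1-T)v_i(k)+y_i(k+1)-y_i(k).$$

The last difference has norm at most $2\max_j\|y_j(k)-z(k)\|+h_k$. Unrolling again proves the claim for any $\rho\in(\max\{\rho_0,1-T\},1)$. ∎

*Lemma 3:* Let $\zeta>0$ and $s_k\ge0$. Suppose that for $k_0\le k<k_1$,

$$F_{k+1}\le F_k+\zeta,\qquad\text{and}\qquad F_{k+1}\le F_k-s_k\min\{F_k,1\}^2\ \text{ if }F_k\ge\zeta. \tag{10}$$

If $\sum_{k_0\le k<k_1}s_k\ge F_{k_0}+1/\zeta$, then $F_{k_1}\le2\zeta$.

*Proof:* Suppose $F_k\ge\zeta$ throughout $[k_0,k_1]$. Then $s_k\le\int_{F_{k+1}}^{F_k}(1+t^{-2})\,dt$, so $\sum s_k<F_{k_0}+1/\zeta$, a contradiction. Hence $F_k<\zeta$ at some time in $[k_0,k_1]$. From then until $k_1$, (10) keeps it at most $2\zeta$. ∎

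*Lemma 4:* Let $c_1=1/(4096N)$ and $0<\zeta\le1$. Suppose that $\alpha_1(k)>0$, and that $G\alpha_1(k)$, $D(k)$ and all $|\alpha_i(k)/\alpha_1(k)-1|$ are at most $c_1\zeta$. Then (10) holds at time $k$ with $s_k=c_1G\alpha_1(k)$.

*Proof:* Let $x^*$ be a minimizer. Assumption 2 gives $\|x^*\|\le6$ and $\|x-x^*\|\le12+20F(x)$. By convexity,

$$\|\nabla F(x)\|\ge\min\{F(x),1\}/32. \tag{11}$$

Put $h=G\alpha_1(k)$. By (2), $z(k+1)=z(k)-\frac hN[\nabla F(z(k))+d]$ with $\|d\|\le2Nc_1\zeta$. Since $\nabla F$ is $N$-Lipschitz and $h\le1$,

$$F_{k+1}\le F_k-\frac h{2N}\big(\|\nabla F(z(k))\|^2-\|d\|^2\big).$$

Together with (11), this gives both parts of (10). ∎

*Lemma 5:* Let $H>0$, $K\ge1$, $\frac12\le\gamma<1$ and $h_k=H(k+1)^{-\gamma}$. Suppose that $G\alpha_i(k)\le C_0h_k$ for all $i,k$, and that for $k\ge K$,

$$G\alpha_1(k)\ge h_k/C_0,\qquad|\alpha_i(k)/\alpha_1(k)-1|\le C_0h_k.$$

Put $\xi_k=(1+H)k^{-\gamma}+H^{-1}k^{\gamma-1}$. Then $e(k)\le C\xi_k$ whenever $k\ge CK$ and $C\xi_k\le1$.

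*Proof:* Lemma 2 gives $D(l)\le C(1+H)(l+1)^{-\gamma}$. Since $F$ is $N$-Lipschitz, (2) gives $F_l\le8N+CHl^{1-\gamma}$.

Take $k\ge\Lambda K$, $k_0=\lceil k/\Lambda\rceil$ and $s_l=c_1G\alpha_1(l)$. For a sufficiently large constant $\Lambda\ge4$,

$$\sum_{k_0\le l<k}s_l\ge\frac{c_1Hk^{1-\gamma}}{2C_0}\ge F_{k_0}-8N+\frac{c_1}{4C_0\xi_k}.$$

Set $\zeta=C'\xi_k$ with $C'$ a large constant. If $\xi_k$ is small enough, then $\zeta\le1$, Lemma 4 applies on $[k_0,k)$, and the sum is at least $F_{k_0}+1/\zeta$. Lemma 3 gives $F_k\le2\zeta$. ∎

*Theorem 2:* Rule (3) has order $1-\gamma$. For $G\ge1$ and $0<\epsilon\le\frac14$, it satisfies

$$cG^{1/\beta}\le\tau(\epsilon,G)\le C\big[G^{1/\beta}+(G/\epsilon)^{1/\gamma}+\epsilon^{-1/(1-\gamma)}\big]. \tag{12}$$

In particular, $\beta=\gamma=\frac12$ gives $\tau(\epsilon,G)\le CG^2/\epsilon^2$. If $N\ge3$, $q\ge2$ and $\epsilon\le1/12800$, then the rule of [1] has

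$$\tau(\epsilon,G)=\Theta(G^4+G^2/\epsilon^2).$$

*Proof:* Consider an instance of scale $G$, and put $h_k=G(k+1)^{-\gamma}$. We have $c(k+1)\le p_i(k)\le C(k+1)$. Hence $G\alpha_i(k)\le Ch_k$, and Lemma 2 gives $D(k)\le Ch_k$. The function $\arctan\circ\exp$ is $\frac12$-Lipschitz, so

$$|p_i(k)-p_1(k)|\le C+\sum_{l<k}D(l)\le C(k+1)h_k.$$

All gates are open for $k\ge K:=CG^{1/\beta}$. Thus Lemma 5 applies with $H=G$. This proves the upper bound in (12), whose right side increases with $G$. It also gives the order, since at scale one the errors at the first $C$ times are uniformly bounded.

For the lower bound, let every $f_i$ equal $G\chi(\|x-x^\circ\|)$ with $\|x^\circ\|=1$, and start at rest at the origin. Every gradient has norm $G$, so no agent moves until some $p_i$ exceeds $G^{1/\beta}$. Until then $e(k)\ge\frac12$.

For the rule of [1], it remains to prove $\tau\ge cG^2/\epsilon^2$. If $\epsilon\le1/G$, this is Theorem 1(c) with $\kappa=4$. Otherwise $G^2/\epsilon^2\le G^4$, and (12) suffices. ∎

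Taking $\beta=\gamma=1-b$ gives a 4-local rule of order $b$ whose settling time is $O(G^{1/(1-b)})$ for fixed $\epsilon$. Here $b$ can be any number in $(0,\frac12]$. All three exponents in Theorem 1 are therefore best possible in the limit $\epsilon\to0$.

*Remark 3:* The wider gate $\beta=\gamma=\frac12$ also keeps the guarantee of [1, Theorem 1]. Under its network hypotheses, that theorem gives agreement and minimization of $f$ for all differentiable convex $f_i$ with nonempty bounded sets of minimizers, even with unbounded gradients.

To see this, we use an argument familiar from normalized gradient methods [5]. Such $f_i$ are coercive, so there is $R$ with $f_i(w)\ge\max_{\|x\|\le1}f_i(x)$ whenever $\|w\|\ge R$. If $\|w_i\|\ge R$, convexity gives $g_i^Tw_i\ge\|g_i\|$. Since $\alpha_i\|g_i\|\le1$, it follows that $\|w_i-\alpha_ig_i\|\le\|w_i\|$. Otherwise $\|w_i-\alpha_ig_i\|\le R+1$. Hence the $y_i$ and the gradients stay bounded. Both gates are then open from some time on, and the rest of the trajectory is a run of the algorithm in [1].

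### D. How much an agent must know about the scale

We now drop locality. The stepsizes may be chosen with full knowledge of the instance, subject only to a limit on the information that reaches agent 1, whether through messages or through states.

*Theorem 3:* Let $N\ge3$, $q\ge3$ and $G\ge1$, and let $r\ge1$ be an integer. Consider a rule with $E(k,G)<\infty$ for every $k$. Suppose agent 1 uses at most $r$ different stepsize sequences on the instances that have scale in $[1,G]$, start at rest at the origin, and have $f_1=x^1/10$. Then

$$\limsup_{k\to\infty}\sqrt k\,E(k,G)\ge G^{1/(2r)}/150.$$

Conversely, a rule that selects one of $r$ common stepsize sequences according to the scale makes this upper limit at most $CG^{1/(2r)}$. Here $C$ depends only on the network and $T$.

*Proof:* Let $P$ be any finite number exceeding the upper limit, and put $\mu=1/(4G)$. Choose an integer $s\ge1$ with

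$$E(k,G)\le\min\{P/\sqrt k,\ \mu/100\}\qquad\text{for }k\ge s.$$

For a large integer $t$, consider the $r+1$ test instances with

$$\delta=100P/\sqrt t,\qquad\Gamma_1=1,\qquad\Gamma_2=\Gamma\in\{G^{j/r}:0\le j\le r\}.$$

By Lemma 1(i), $A_3[s,t]\le320P\sqrt t/\Gamma$, and $A_3[0,s]$ is bounded independently of $t$. By Lemma 1(iii), $A_3[0,t]\ge\sqrt t/(20P\Gamma)$. By Lemma 1(ii), $|A_1-A_3|\le A_3/4+10N$ on $[s,t]$. Thus, for large $t$,

$$\frac{\sqrt t}{40P\Gamma}\le A_1[s,t]\le\frac{500P\sqrt t}{\Gamma}.$$

Agent 1 uses the same sequence in two of these instances. Comparing them gives $G^{1/r}\le20000P^2$, which proves the lower bound.

For the converse, given an instance of scale $G'\in[1,G]$, choose $\hat G\in\{G^{(2j-1)/(2r)}:1\le j\le r\}$ so that

$$H:=G'/\hat G\in[G^{-1/(2r)},G^{1/(2r)}].$$

Use $\alpha_i(k)=1/(\hat G\sqrt{k+1})$. Lemma 5 applies with $\gamma=\frac12$ and $C_0=K=1$, and $\xi_k\le3G^{1/(2r)}/\sqrt k$. ∎

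A constant independent of $G$ therefore requires $r\ge c\ln G$, and $r=1+\lceil\ln G\rceil$ suffices.

## IV. EXAMPLES

The two analytic examples below show that Theorem 1 needs both exactness and a third agent. Both rules are 1-local. Constants depend only on the network and $T$, and $0<\epsilon\le\frac12$.

### A. Example 1: An inexact rule

Let $\alpha_i(k)=\theta^k$, where $\theta=1-c_2\epsilon^2$ and $c_2>0$ is a small constant. These stepsizes are summable, so in the setting of Theorem 1 the rule is not exact, by (6). We claim that

$$\tau(\epsilon,G)\le C\epsilon^{-2}\ln(G/\epsilon)\qquad\text{for every }G\ge1.$$

Put $h_k=G\theta^k$ and $d_k=\|z(k)-x^*\|$. Lemma 2 gives $D(k)\le C_2h_k$ with $C_2\ge1$. We have $d_0\le8$, $d_{k+1}\le d_k+h_k$ and $F_k\ge(d_k-12)/20$. Convexity gives

$$d_{k+1}^2\le d_k^2-\frac{2h_k}N\big[F_k-2ND(k)\big]+h_k^2.$$

Hence there is $C_3\ge8$ such that $d_{k+1}\le d_k-h_k/(40N)$ whenever $d_k\ge C_3(1+h_k)$. Neither $C_2$ nor $C_3$ depends on $c_2$.

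Put $C_4=2(C_3+1)$, and take $c_2$ so small that $C_4(1-\theta)\le1/(40N)$. Induction, with the two cases $d_k\ge C_3(1+h_k)$ and $d_k<C_3(1+h_k)$, gives $d_k\le C_4(1+h_k)$ for all $k$.

Let $\zeta=\epsilon/3$, and let $k_0$ be the first time at which $C_2h_k\le c_1\zeta$. Then $h_{k_0}\ge c\epsilon$ and $F_{k_0}\le2NC_4$, and Lemma 4 applies at every $k\ge k_0$. Over the next $\lceil1/(1-\theta)\rceil$ steps, the numbers $s_k=c_1h_k$ sum to at least $c/(c_2\epsilon)$, with $c$ independent of $c_2$. For small $c_2$, this exceeds $F_{k_0}+1/\zeta$. Lemma 3 gives $e(k)\le\epsilon$ at all later times, which proves the claim.

### B. Example 2: Two agents

Let $N=2$ and $h_k=(k+1)^{-1/2}$. Define

$$\psi(t)=1-\frac{\ln2}{\ln(2+t)},\qquad\varphi(g)=\psi(\|g\|)\frac g{\|g\|},\qquad\varphi(0)=0.$$

Choose the stepsizes so that $\alpha_i(k)g_i(k)=h_k\varphi(g_i(k))$, with $\alpha_i(k)=0$ when $g_i(k)=0$. We claim that this rule has order $\frac12$ and that

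$$\tau(\epsilon,G)\le C\epsilon^{-2}\ln^8(2+G).$$

Put $\ell=\ln(2+G)$. The map $\varphi$ is odd and continuously differentiable. At $\|g\|=t\le G$, its Jacobian is symmetric, with eigenvalues between $\psi'(t)$ and $\psi(t)/t\le5\ell^2\psi'(t)$. Also $G\psi'(t)\ge1/(5\ell^2)$.

Let $\Delta=(g_1+g_2)/G$ and $V=\varphi(g_1)+\varphi(g_2)$. Integrating the Jacobian along the segment from $-g_2$ to $g_1$ gives a number $\nu\ge1/(5\ell^2)$ with

$$\Delta^TV\ge\nu\|\Delta\|^2,\qquad\|V\|\le5\ell^2\nu\|\Delta\|.$$

This is the step that needs $N=2$.

Since $\|\varphi\|\le1$, Lemma 2 gives $D(k)\le Ch_k$, and hence $\|\Delta-\nabla F(z(k))\|\le Ch_k$. From $z(k+1)=z(k)-h_kV/2$ and $\|V\|\le2$, we obtain $F_{k+1}\le F_k+2h_k$ and

$$F_{k+1}\le F_k-\tfrac12h_k\Delta^TV+Ch_k^2\|V\|\le F_k-\tfrac12h_k\nu\|\Delta\|\big(\|\Delta\|-C\ell^2h_k\big).$$

By (11), there is $C_5\ge2$ such that

$$F_{k+1}\le F_k-c\ell^{-2}h_k\min\{F_k,1\}^2\qquad\text{whenever }\min\{F_k,1\}\ge C_5\ell^2h_k.$$

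Up to time $\lceil C_5^2\ell^4\rceil$, summing the increments $2h_k$ gives $F_k\le C\ell^2$. Afterwards $F_k$ cannot increase while it is at least one. Thus $F_k\le C\ell^2$ for all $k$.

Apply Lemma 3 on $[\lfloor k/2\rfloor,k]$ with $\zeta=C_6\ell^2/\sqrt k$, where $C_6$ is a large constant. The sum of the $s_l$ is at least $c\sqrt k/\ell^2$. For $k\ge C\ell^8$, we have $\zeta\le1$ and this sum exceeds $F_{\lfloor k/2\rfloor}+1/\zeta$. Therefore $e(k)\le C\ell^2/\sqrt k$ for such $k$, which proves both claims.

## V. CONCLUSION

For three or more agents in dimension at least two, exact local stepsize rules pay polynomially for an unknown gradient scale on the class of Assumption 2. At rate $k^{-1/2}$, the best exponent of $G$ tends to two as the required error tends to zero. The gate of [1] has exponent four, and widening it gives exponent two while preserving its convergence guarantee. These bounds concern scalar stepsizes in algorithm (2) and do not apply to gradient tracking or primal-dual methods. The one-dimensional case and the exact exponent at a fixed error remain open.

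## REFERENCES

[1] L. Mo, J. Li, and J. Huang, "Distributed optimization algorithm for discrete-time heterogeneous multi-agent systems with nonuniform stepsizes," *IEEE Access*, vol. 7, pp. 87303–87312, 2019.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, no. 1, pp. 48–61, 2009.

[3] P. Lin, W. Ren, and J. A. Farrell, "Distributed continuous-time optimization: Nonuniform gradient gains, finite-time convergence, and convex constraint set," *IEEE Trans. Autom. Control*, vol. 62, no. 5, pp. 2239–2253, 2017.

[4] P. Lin, W. Ren, C. Yang, and W. Gui, "Distributed continuous-time and discrete-time optimization with nonuniform unbounded convex constraint sets and nonuniform stepsizes," *IEEE Trans. Autom. Control*, 2019, arXiv:1703.08898.

[5] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

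[6] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *J. Mach. Learn. Res.*, vol. 12, pp. 2121–2159, 2011.

[7] X. Chen, B. Karimi, W. Zhao, and P. Li, "On the convergence of decentralized adaptive gradient methods," in *Proc. Asian Conf. Mach. Learn.*, PMLR, 2023, pp. 217–232.

[8] Y. Huang, X. Li, Y. Shen, N. He, and J. Xu, "Achieving near-optimal convergence for distributed minimax optimization with adaptive stepsizes," 2024, arXiv:2406.02939.

[9] S. Khirirat, E. Gorbunov, S. Horváth, R. Islamov, F. Karray, and P. Richtárik, "Clip21: Error feedback for gradient clipping," 2023, arXiv:2305.18929.

[10] I. Kuruzov, G. Scutari, and A. Gasnikov, "Achieving linear convergence with parameter-free algorithms in decentralized optimization," in *Proc. NeurIPS*, 2024.

[11] J. Li, X. Chen, S. Ma, and M. Hong, "Problem-parameter-free decentralized nonconvex stochastic optimization," 2024, arXiv:2402.08821.

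[12] D. Ghaderyan and S. Werner, "AdGT: Decentralized gradient tracking with adaptive per-agent stepsizes," 2025, arXiv:2504.15196.

[13] D. Jakovetić, J. Xavier, and J. M. F. Moura, "Fast distributed gradient methods," *IEEE Trans. Autom. Control*, vol. 59, no. 5, pp. 1131–1146, 2014.

[14] Y. Carmon and O. Hinder, "The price of adaptivity in stochastic convex optimization," in *Proc. COLT*, 2024.

[15] S. S. Ram, A. Nedić, and V. V. Veeravalli, "Distributed stochastic subgradient projection algorithms for convex optimization," *J. Optim. Theory Appl.*, vol. 147, no. 3, pp. 516–545, 2010.
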